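\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Variable-Length Secret Key Agreement via Min-Entropy:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two parties who observe random variables with finite mutual
information $I$, and who use local randomness and interactive public discussion
to generate a secret key. Zhou and Li showed that they can obtain a
randomly-stopped key with error probability at most $1/m$ and average length at
least $I-2\log(I+1)-\log m-9.04$. Their proof relies on a lemma of Li and
Anantharam, a hashing stage and a dyadic decomposition. We give a short direct
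proof that needs none of these, and that improves the constant $9.04$ to $6$.
It consists of a union bound, a count of transcripts, and Jensen's inequality.
With constant $7$, the bound also holds under the conditional uniformity
requirement of Li and Anantharam.
\end{abstract}

\section{Introduction}

In secret key agreement, Alice holds $X$, Bob holds a correlated $Y$, and they
talk over a public channel in order to produce a common key about which the
conversation reveals nothing. For long i.i.d.\ sources, the best key rate is the
mutual information $I(X;Y)$ \cite{maurer,ac}. One-shot and second-order bounds
for keys of fixed length were given in \cite{htw}.

Li and Anantharam \cite{la} showed that a single sample of $(X,Y)$ already yields
$I(X;Y)$ bits of key on average, up to a logarithmic gap, if the length of the
key may vary. They require the key to be nearly uniform conditioned on its
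length. Zhou and Li \cite{zl} introduced a weaker requirement, under which the
ideal key is a sequence of fair bits cut off at a random stopping time. Their
main result \cite[Theorem 8]{zl} is that, for $I=I(X;Y)<\infty$ and any $m\ge1$,
error probability $1/m$ is achievable with average length
\begin{equation}
I-2\log(I+1)-\log m-9.04. \label{eq:zl}
\end{equation}

The proof of \eqref{eq:zl} in \cite{zl} has three stages. The first and hardest is
\cite[Lemma 2]{la}, which produces tentative keys of large Shannon entropy. Its
proof analyzes a stopping rule based on Bob's posterior, controls the effect of
conditioning on correct decoding by a monotonicity argument, and lets the size
of a list tend to infinity. The second stage checks the tentative keys by
hashing. The third decomposes their distribution recursively into dyadic
distributions and applies a prefix-free code to each.

In this paper, we prove \eqref{eq:zl}, with $6$ in place of $9.04$, by a different
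scheme. As in \cite{la}, Alice hides $X$ in a public list, which she halves
repeatedly. The simplification comes from two changes. First, Bob tests each
entry separately against a threshold. A union bound then controls the error
\emph{for every value of $(X,Y)$}, so no hash check is needed, and conditioning on
correct decoding causes no difficulty. Second, we measure the remaining secret
by its min-entropy. This can be bounded by counting transcripts, and converted
into exactly uniform bits in one step. Apart from elementary probability, the
proof only uses the standard description of mutual information through finite
quantizations.

As an example of the conversion, let $X=Y$ be uniform over three values, so that
no function of $X$ is a fair bit. Cut $[0,2)$ into three equal intervals, one for
each value. Alice picks a uniform point in the interval of $X$ and announces its
fractional part. Since the interval has length less than $1$, Bob can recover the
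point. Since the point is uniform over $[0,2)$, its integer part is a fair bit
independent of the announcement.

\subsection*{Other Previous Works}

The individual tools are known. The list and its repeated halving are from the
proof of \cite[Lemma 2]{la}. Decoding by a threshold on the information density
goes back to channel coding \cite{shannon}, and our sequential test and its union
bound are adapted from interactive Slepian--Wolf coding \cite{br,htw}, in
particular \cite[Lemma 3.1]{koz}. Lemma~\ref{lem:frac} is a form of the fact that a
source with min-entropy at least $k$ is a mixture of uniform distributions on
$2^k$ points \cite{cg,vadhan}, and its proof is systematic sampling \cite{madow}.
Our count of transcripts is the usual leakage argument for average min-entropy
\cite{dors}. From \cite{zl} we take the idea of extracting from the distribution
conditioned on agreement, with an empty ideal key otherwise. Our contribution is
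the combination of these tools and the resulting short analysis.

\subsection*{Notations}

We use $\log$ for the binary logarithm and $\one\{E\}$ for the indicator of an
event $E$. A bit string $K$ has length $|K|$, $i$-th bit $K_i$, and length-$i$
prefix $K^i$. The empty string is $\emptyset$. We abbreviate $I(X;Y)$ to $I$.

\section{Randomly-Stopped Secret Key}\label{sec:model}

We recall the setting of \cite{zl}. A random finite bit string $K$ is
\emph{randomly-stopped} if
\[
\PP\big(K_i=0 \,\big|\, |K|\ge i,\ K^{i-1}=b\big)=1/2
\]
for every $i\ge1$ and $b\in\{0,1\}^{i-1}$ for which the conditioning event has
positive probability. We only need one example: a mixture of $\emptyset$ and a
uniform string in $\{0,1\}^k$ is randomly-stopped. Indeed, for $1\le i\le k$,
conditioning on $|K|\ge i$ selects the uniform string.

Alice observes $X$ and Bob observes $Y$. The alphabets are arbitrary, the joint
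distribution is known, and each party has independent local randomness. They take
turns sending public messages, and then output keys $K_A$ and $K_B$. A scheme
\emph{achieves the error-length pair} $(\epsilon,\ell)$ if there is an ideal key
$K$, jointly distributed with all of these variables, with the following
properties:
\begin{itemize}
\item (Uniformity and secrecy). Given any value of the entire public discussion,
$K$ is randomly-stopped.
\item (Agreement probability). $\PP(K_A=K_B=K)\ge1-\epsilon$.
\item (Average length). $\EE[\,|K|\cdot\one\{K_A=K_B=K\}]\ge\ell$.
\end{itemize}

\section{Common Randomness Model}

We first treat the case where both parties hold the same variable $U$. One
message then suffices to turn its min-entropy into a perfect key.

\smallskip
\begin{lem}\label{lem:frac}
Let $U$ have distribution $q$ on a finite set, and let $k\ge0$ be an integer with
$\max_u q(u)\le2^{-k}$. There are a message $V$, generated from $U$ and fresh
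randomness, and a function $f$, such that $f(U,V)$ is uniform over $\{0,1\}^k$ and
independent of $V$.
\end{lem}
\begin{IEEEproof}
Partition $[0,2^k)$ into half-open intervals $J_u$ of lengths $2^kq(u)\le1$. Draw
$Z$ uniformly from $J_U$, and let $V=Z-\lfloor Z\rfloor$. Then $Z$ is uniform over
$[0,2^k)$, so $\lfloor Z\rfloor$ is a uniform $k$-bit number independent of $V$. No
two points of $J_U$ have the same fractional part, so $\lfloor Z\rfloor$ is a
function of $(U,V)$.
\end{IEEEproof}
\smallskip

If $q(u)=0$, we let the message for $u$ be $0$, and we let $f$ be the all-zero
string wherever it is not yet defined. The message can also be made finite. The
fractional parts of the endpoints of the $J_u$ cut $[0,1)$ into finitely many
cells, and it is enough to send the cell containing $V$.

\section{Correlated Randomness Model}\label{sec:main}

We now turn to correlated $X,Y$. We describe the scheme for finite alphabets,
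with symbols of probability zero removed. Other sources are quantized first. Fix
$\epsilon>0$, and define
\[
\lambda(x,y):=\max\left\{0,\
\left\lfloor\log\frac{\epsilon\,p_{X|Y}(x|y)}{p_X(x)}\right\rfloor\right\},
\]
with $\lambda(x,y)=0$ if $p_{X|Y}(x|y)=0$. Fix an integer $n\ge1$ that is at least
every value of $\lambda$. The scheme has three steps.

\begin{enumerate}
\item Alice draws $U$ uniformly from $\{0,1\}^n$ and publishes a list
$C=(C_u)_{u\in\{0,1\}^n}$, where $C_U=X$ and the other entries are fresh i.i.d.\
samples from $p_X$. Given $U$, all entries are i.i.d.\ $p_X$, so $C$ is
independent of $U$.

\item In rounds $t=n,n-1,\ldots,1$, Alice announces the prefix $U^{n-t}$. The $2^t$
indices with this prefix are the \emph{candidates} of round $t$, and a candidate
$u$ \emph{passes} if $\lambda(C_u,Y)=t$. If none passes, Bob says ``continue''.
Otherwise he says ``stop'', and privately takes the first passing candidate as his
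estimate $\hat U$.

Let $T$ be the round in which Bob stops, with $T=0$ if he never does. Let $W$ be
the transcript of Steps 1 and 2, and let $E$ be the event that $T\ge1$ and
$\hat U=U$.

\item Suppose $W=w$. If $\PP(W=w,E)=0$, set $k(w):=0$, and both keys are empty.
Otherwise, both parties compute
\[
q_w(u):=\PP(U=u\,|\,W=w,E),\qquad
k(w):=\big\lfloor-\log\max_u q_w(u)\big\rfloor,
\]
and apply Lemma~\ref{lem:frac} to $q_w$ and $k(w)$. Alice generates $V$ from $U$ and
sends it. The keys are $K_A=f(U,V)$ and $K_B=f(\hat U,V)$.
\end{enumerate}

The parties do not need to know whether $E$ occurs, since $q_w$ depends only on
$w$ and the design of Steps 1 and 2.

\smallskip
\begin{thm}\label{thm:main}
Let $X,Y$ have arbitrary alphabets and $I=I(X;Y)<\infty$. For every
$0<\epsilon\le1/(I+1)$, the error-length pair
\[
\big(\epsilon,\ I-\log(I+1)-\log(1/\epsilon)-6\big)
\]
is achievable. In particular, for every $m\ge1$, the choice $\epsilon=1/(m(I+1))$
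shows that
\[
\big(1/m,\ I-2\log(I+1)-\log m-6\big)
\]
is achievable.
\end{thm}
\begin{IEEEproof}
Assume first that the alphabets are finite, and run the scheme above. Let $K:=K_A$
if $E$ occurs, and $K:=\emptyset$ otherwise. The three keys agree on $E$, so the
average length is $\EE[|K|]$.

\emph{Uniformity and secrecy.} Given $W=w$ and $E$, the index $U$ has distribution
$q_w$, so by Lemma~\ref{lem:frac}, $K$ is uniform over $\{0,1\}^{k(w)}$ and
independent of $V$. Given the entire discussion $(W,V)$, the key $K$ is therefore a
mixture of a uniform string and $\emptyset$, and is randomly-stopped.

\emph{Agreement probability.} For $1\le t\le n$, let $F_t$ be the event that some
candidate $u\ne U$ of round $t$ passes, whether or not that round is reached. Given
$(X,Y,U)$, the entries of these candidates have distribution $p_X$. Hence
\begin{equation}
\PP(F_t\,|\,X=x,Y=y)\ \le\sum_{x':\,\lambda(x',y)=t}2^t\,p_X(x')
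\ \le\ \epsilon\sum_{x':\,\lambda(x',y)=t}p_{X|Y}(x'|y). \label{eq:union}
\end{equation}
Summing over $t$ shows that $F:=\bigcup_tF_t$ satisfies $\PP(F\,|\,X,Y)\le\epsilon$.
Outside $F$, only $U$ can pass. Then $T=\lambda(X,Y)$, and either $E$ occurs, or
$T=0$ and all three keys are empty. Thus $\PP(K_A=K_B=K)\ge1-\epsilon$.

\emph{Average length.} Let $L:=T\cdot\one\{E\}$. Outside $F$ we have
$L=\lambda(X,Y)$, so
\begin{equation}
\EE[L]\ge(1-\epsilon)\bar\lambda,\qquad\text{where}\quad
\bar\lambda:=\EE[\lambda(X,Y)]\ge I-\log(1/\epsilon)-1. \label{eq:L}
\end{equation}
We compare $|K|$ with $L$ by counting transcripts. If $w$ is a transcript with list
$c$, then by the definition of $k(w)$ and the independence of $U$ and $C$,
\[
2^{-k(w)}\,\PP(W=w,E)\ \le\ 2\max_u\PP(U=u,W=w,E)\ \le\ 2\cdot2^{-n}\,\PP(C=c).
\]
A transcript with list $c$ that stops in round $t\ge1$ is determined by the prefix
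$U^{n-t}$, so there are at most $2^{n-t}$ of them. Summing over these transcripts
and over $c$ gives
\[
\EE\big[2^{-|K|}\,\one\{L=t\}\big]\le2^{1-t}\qquad(t\ge1).
\]
Let $\delta:=1/(I+1)$. Since $K=\emptyset$ when $L=0$,
\[
\EE\big[2^{(1-\delta)L-|K|}\big]\ \le\ 1+2\sum_{t\ge1}2^{-\delta t}
\ \le\ 1+\frac{2}{\delta\ln2}\ \le\ \frac4\delta .
\]
Jensen's inequality gives $(1-\delta)\EE[L]-\EE[|K|]\le\log(4/\delta)$. Using
\eqref{eq:L}, $\epsilon\le\delta$ and $(1-\delta)^2I\ge I-2$, we obtain
\begin{align}
\EE[|K|]&\ge(1-\delta)^2\,\bar\lambda-\log(I+1)-2 \label{eq:len}\\
&\ge I-\log(I+1)-\log(1/\epsilon)-5. \nonumber
\end{align}

\emph{Arbitrary alphabets.} The mutual information is the supremum of $I(g(X);h(Y))$
over measurable functions $g,h$ with finite ranges \cite[Section 8.5]{ct}. Choose
$g,h$ with $I-1\le I(g(X);h(Y))\le I$, and apply the finite case to $(g(X),h(Y))$.
The condition on $\epsilon$ still holds, and the bound decreases by at most $1$.
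\end{IEEEproof}
\smallskip

Theorem~\ref{thm:main} implies \eqref{eq:zl}. If $I=\infty$, quantizations with
arbitrarily large mutual information show that $(\epsilon,\ell)$ is achievable for
every $\epsilon>0$ and every finite $\ell$.

\section{Conditionally Uniform Secret Key}

This section is not needed for \eqref{eq:zl}. It shows that the same scheme can also
meet the requirement of \cite{la}. In the communication model of
Section~\ref{sec:model}, suppose that the public discussion $D$ determines the common
length of the two keys. Call the keys \emph{conditionally uniform within $\eta$} if,
given any length $j$ of positive probability, $(K_A,K_B,D)$ is within total variation
distance $\eta$ of $(B,B,D)$, where $B$ is uniform over $\{0,1\}^j$ and independent of
$D$. The expected length obtained in \cite[Theorem 1]{la} is
$I-3\log(I+1)-2\log(1/\eta)-15$.

\smallskip
\begin{prop}\label{prop:cond}
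If $I<\infty$ and $0<\eta<1$, there is a scheme whose keys are conditionally uniform
within $\eta$ and have expected length at least $I-2\log(I+1)-\log(1/\eta)-7$.
\end{prop}
\begin{IEEEproof}
By quantization, it suffices to prove the bound with constant $6$ for finite
alphabets. We may assume $I\ge2$, since otherwise empty keys suffice. Run the scheme
of Section~\ref{sec:main} with $\epsilon=\delta\eta$, where $\delta=1/(I+1)$, but output
empty keys whenever $W$ is \emph{bad}, meaning that $\PP(E^c\,|\,W)>\eta$.

If $W$ is not bad, let $B$ be $K_A$ on $E$, and a fresh uniform string of length $k(W)$
otherwise. Then $B$ is uniform given $(W,V)$, and $\PP(K_A=K_B=B\,|\,W)\ge1-\eta$. This
coupling proves conditional uniformity, the case of empty keys being trivial.

We have $k(W)\le T$, since $q_w$ is supported on the last set of candidates. Also, $T$
is a function of $W$, and if $T=t\ge1$ and $E$ fails, then $F_t$ occurs. By
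\eqref{eq:union},
\[
\EE[k(W)\one\{W\text{ is bad}\}]\ \le\ \frac1\eta\,\EE[T\,\one\{E^c\}]
\ \le\ \frac1\eta\sum_{t=1}^n t\,\PP(F_t)\ \le\ \frac\epsilon\eta\,\bar\lambda
\ =\ \delta\bar\lambda .
\]
Since $k(W)\ge|K|$, subtracting this from \eqref{eq:len} shows that the expected length
is at least $(1-3\delta)\bar\lambda-\log(I+1)-2$. By \eqref{eq:L} and
$0\le1-3\delta\le1$, this is at least
$I-\log(I+1)-\log(1/\epsilon)-6=I-2\log(I+1)-\log(1/\eta)-6$.
\end{IEEEproof}

\section{Conclusion}

We gave a short proof of the general achievability theorem of \cite{zl}, with a
smaller constant, by combining a threshold test with a min-entropy estimate. The two
terms $\log(I+1)$ have separate sources in this proof. One makes errors rare enough to
cost at most one bit of key, and the other pays for revealing the round in which Bob
stops. We do not settle the question in \cite{zl} of whether the logarithmic gap can be
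removed. We also make no claim of computational efficiency, as the list can be very
long. When $X=Y$, the dedicated scheme of \cite{zl}, with average length at least
$H(X)-2$ and no error, gives a better guarantee than ours.

\end{document}
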